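# Votes Lost to Cycles under Independent Delegation: An Analysis of Liquid Democracy on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In liquid democracy a vote is lost when its chain of delegations runs into a cycle. This paper determines the probability of that event, up to universal constant factors, whenever voters choose independently and each can reach someone who may vote. On every network, directed or not, the probability is comparable to a capacity, the reciprocal of the minimum of an explicit convex quadratic form. When trust is reversible, the solution of a linear system gives it within a factor of 7. As a consequence, on undirected networks with comparable edge weights, where every voter delegates with probability bounded away from zero, voting power can concentrate only if many votes are lost.

## 1 Introduction

Liquid democracy lets each voter either vote or name a trustee, who may pass the vote on. Christoff and Grossi [8] observed that voters whose delegations lead into a cycle become involuntary abstainers. They showed that under impartial culture this happens to the whole electorate with probability tending to $e^{-2}$. Since impartial culture is unrealistic, they asked whether cycles deprive a large share of voters of representation under more informative models of behavior.

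We answer this question for models in which voters choose independently. The network is arbitrary, and each voter has her own probability of voting and her own distribution over trustees. We assume only that every voter can reach someone who may vote.

The main result, Theorem 1, identifies a voter's probability $L$ of being unrepresented with a capacity:
$$\tfrac12\,\mathrm{Cap}\le L\le 48\,\mathrm{Cap}.$$
The constants do not depend on the network, its size or the turnout. Since $L$ is the probability that a Markov chain repeats a state before it stops, this solves the birthday problem, up to constants, for all finite chains that stop almost surely.

When trust is reversible, a simpler formula holds (Theorem 2). That case includes undirected social networks with an arbitrarily strong common preference for some trustees over others.

**Context.** Practitioners have argued that cycles are harmless [1]. Simulations on several families of networks found that they can do substantial damage [5], and Brill et al. [6] show that strategic voters may form them deliberately. Berinsky et al. [4] analyze several specific models of random delegation. A separate line of work studies the concentration of voting power [11, 12]. Theorem 4 links that concern to cycles.

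The birthday problem for independent, non-uniform samples is treated in [7]. Kim, Montenegro, Peres and Tetali [13] bound the first repetition time of a chain with uniform stationary distribution in terms of its mixing behavior. They also report an $O(\sqrt n)$ bound of Nazarov and Peres for random walk on any undirected graph. Recent bounds for non-backtracking walks appear in [2, 9]. We know of no earlier two-sided estimate valid for every chain, or even for every reversible chain.

Such estimates are known for two related problems: hitting a fixed set [3], and the intersection of *independent* chains [10, 18, 17]. We reduce self-intersection to the second problem by means of the classical relation between loop-erased walks and independent random loops [19, 15, 16]. Neither tool is new, and we prove the versions we need. The step that joins them is to label the loops so that together they form the range of a single Markov chain.

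**Outline.** Section 2 recalls capacities and Section 3 defines the model. Section 4 gives the general formula and its reversible simplification, and applies the latter to turnout and to voting power. Section 5 concludes. Proofs are in the appendix.

## 2 Markov Chains and Capacity

### 2.1 Chains, Ranges and Capacities

A *chain* is a time-homogeneous Markov chain on a finite set whose initial distribution and transition rows may have total mass less than 1. The missing mass is the probability of never starting or of stopping, respectively. The *range* of a chain is the set of states it visits.

**Definition 1 (Capacity).** Let $(E_s)$ be a finite family of events, from which those of probability zero are discarded. Its *capacity* is
$$\Big(\min_\nu\ \sum_{s,t}\nu(s)\nu(t)\,\frac{\Pr(E_s\cap E_t)}{\Pr(E_s)\Pr(E_t)}\Big)^{-1},\tag{1}$$
where $\nu$ ranges over probability distributions on the indices. The empty family has capacity 0.

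The quadratic form in (1) equals $\mathbb E S_\nu^2$, where $S_\nu=\sum_s\nu(s)\mathbf 1_{E_s}/\Pr(E_s)$, so it is convex. Since $\mathbb E S_\nu=1$, Cauchy–Schwarz shows that the capacity is at most $\Pr(\bigcup_s E_s)$. In general it can be much smaller.

### 2.2 Some Results

**Lemma 1.** Let $Z$ be the range of a chain and let $\varphi\ge0$ be a function of $Z$. Put $\hat\varphi(x)=\mathbb E[\varphi\mid x\in Z]$ and $\varphi^*=\max_{x\in Z}\hat\varphi(x)$, with $\varphi^*=0$ when $Z$ is empty. Then
$$\Pr(\varphi^*\ge1)\le2\,\mathbb E\varphi^2\qquad\text{and}\qquad\mathbb E(\varphi^*)^2\le24\,\mathbb E\varphi^2 .$$

The lemma yields the following form of a theorem of Fitzsimmons and Salisbury [10, 18].

**Proposition 1.** Let $Z,Z'$ be the ranges of two independent chains, and let $\Lambda$ be a set of pairs of states. The union of the events $\{x\in Z,\ y\in Z'\}$, for $(x,y)\in\Lambda$, has probability at most 48 times the capacity of this family.

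## 3 Random Liquid Democracy

### 3.1 Delegation Models

Fix one issue and a set of voters $N=\{1,\dots,n\}$.

**Definition 2 (Delegation model).** A *delegation model* is a non-negative $N\times N$ matrix $W$ with zero diagonal and row sums at most 1. Independently of the others, voter $x$ delegates to $y$ with probability $W(x,y)$. She votes with the remaining probability $q_x$, her *turnout*. We require that from every voter some voter with positive turnout can be reached along positive entries of $W$.

The requirement ensures that $G=(I-W)^{-1}=\sum_{k\ge0}W^k$ is finite.

**Definition 3 (Reversibility).** A model is *reversible* if $W(x,y)=a(x)c(x,y)$ for a non-negative vector $a$ and a symmetric non-negative matrix $c$.

**Example 1.** The *complete model* with turnout $q$ has $W(x,y)=(1-q)/(n-1)$ for $x\ne y$. The impartial culture of [8] is the case $q=2/(n+1)$.

More generally, suppose that a delegating voter $x$ picks $y$ with probability proportional to $s(x,y)\beta(y)$. Here $s$ is a symmetric measure of closeness and $\beta(y)>0$ is the reputation of $y$. This model is reversible for all turnouts, with $c(x,y)=\beta(x)s(x,y)\beta(y)$.

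### 3.2 Loss

As in [8], a voter's *guru* is the voter who casts a ballot at the end of her delegation path, if there is one. For a distribution $\alpha$ on $N$, the *loss* $L(\alpha)$ is the probability that a voter drawn from $\alpha$ has no guru. A point mass gives the risk of an individual voter. The uniform distribution gives the expected share of lost votes.

The *walk* $X=(X_0,\dots,X_\tau)$ is the chain with initial distribution $\alpha$ and transitions $W$. It makes a fresh choice at every visit to a voter. We also write $X$ for its range. For a sequence $\gamma=(\gamma_0,\dots,\gamma_k)$ of distinct voters, put
$$p(\gamma)=\alpha(\gamma_0)\,W(\gamma_0,\gamma_1)\cdots W(\gamma_{k-1},\gamma_k)\,q_{\gamma_k}.$$
This is the probability that the selected voter reaches a guru along $\gamma$. It is also the probability that the walk equals $\gamma$. Hence
$$L(\alpha)=1-\sum_\gamma p(\gamma)=\Pr(X\text{ visits some voter twice}).\tag{2}$$

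The reachability requirement in Definition 2 costs little. If it fails on a set $B$ of voters, give those voters turnout 1. The original loss is then, within a factor of 2, the new loss plus the probability that the walk hits $B$.

## 4 Analysis and Consequences

### 4.1 Arbitrary Models

By (2), the loss is the probability of the union of the events "$x$ is visited twice". The capacity of this obvious family does not determine it.

**Example 2.** Take voters $x_1,\dots,x_m,y_1,\dots,y_m$ with $m\ge3$. Let $W(x_i,y_i)=1/m$ and $W(y_i,x_i)=1$ for all $i$. Let $W(x_i,x_{i+1})=1-1/m$ for $i<m$, and let $W(x_m,x_1)=1/m$. Starting from $x_1$, the loss is at least $1-(1-1/m)^m\ge1-1/e$.

Let $O$ be the event that the walk steps from $x_m$ to $x_1$. It has probability $1/(m-1)$, and on $O$ every $x_i$ is repeated. Each $x_i$ is repeated with probability at most $2\Pr(O)$. The probability that some $y_i$ is repeated is also at most $2\Pr(O)$. Treating the two kinds of voters separately gives $1=\mathbb ES_\nu\le(2+\sqrt2)\sqrt{\Pr(O)\,\mathbb ES_\nu^2}$ for every $\nu$. So the capacity is below $12/(m-1)$.

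The second moment is dominated here by one rare, long loop. To separate such loops from the others, we classify loops by their lowest-numbered voter.

**Definition 4 (Loop sets).** For each voter $j$, run a walk from $j$ until it stops or is about to leave $N_j=\{j,\dots,n\}$. Let $\sigma_j\ge0$ be the time of its last visit to $j$. The *loop set* $Y_j$ consists of the voters visited at times $1,\dots,\sigma_j$. These $n$ walks are independent of each other and of $X$. We write $\mathrm{Cap}(\alpha)$ for the capacity of the events
$$E_{j,x}=\{x\in X\cap Y_j\},\qquad j,x\in N.$$

The coefficient in (1) for the events $E_{j,x}$ and $E_{k,y}$ is therefore
$$\frac{\Pr(x,y\in X)}{\Pr(x\in X)\Pr(y\in X)}\times
\begin{cases}\dfrac{\Pr(x,y\in Y_j)}{\Pr(x\in Y_j)\Pr(y\in Y_j)}&\text{if }j=k,\\[2mm] 1&\text{otherwise.}\end{cases}\tag{3}$$
Only probabilities of visiting one or two given voters appear. No self-avoidance condition remains.

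**Theorem 1.** For every delegation model, every numbering of the voters and every distribution $\alpha$,
$$\tfrac12\,\mathrm{Cap}(\alpha)\le L(\alpha)\le48\,\mathrm{Cap}(\alpha).$$
For rational $W$ and $\alpha$, the capacity is computable in deterministic polynomial time.

Take $\alpha$ uniform. Along any sequence of delegation models, the share of lost votes then tends to zero in probability if and only if the capacity tends to zero.

### 4.2 Reversible Models

Let $b(x)=G(x,x)-1$ be the expected number of returns to $x$ of a walk started at $x$. Let $\ell$ be the unique solution of the linear system
$$\ell(x)=\sum_yW(x,y)\,\ell(y)+b(x)\big(1-\ell(x)\big),\qquad x\in N,\tag{4}$$
and put $\ell(\alpha)=\sum_x\alpha(x)\ell(x)$. The system describes a process without memory, in which a vote is destroyed with probability $b(x)/(1+b(x))$ each time it arrives at $x$.

**Theorem 2.** In every delegation model, $L(\alpha)\le\ell(\alpha)$ for all $\alpha$. In every reversible model,
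$$\tfrac17\,\ell(\alpha)\le L(\alpha)\le\ell(\alpha).$$

No assumption is made on degrees, mixing times or ratios between weights. Reversibility, however, cannot be dropped from the lower bound.

**Example 3.** Let $W(i,i+1)=1$ for $i<n$ and $W(n,1)=1/n$. Voter 1 has loss $1/n$, whereas $\ell(1)\ge1-(1-1/n)^n\ge1-1/e$.

**Example 4.** Suppose that voters have common turnout $q$ and delegate uniformly to their neighbors in a vertex-transitive undirected graph. Then $b$ is constant and $\ell=b/(q+b)$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of simple random walk on the graph, then
$$b=\frac1n\sum_i\frac{(1-q)^2\lambda_i^2}{1-(1-q)\lambda_i}.$$

For a spatial electorate, take a discrete torus of fixed dimension $D$ and side at least $2R+1$. Join each voter to the $d=(2R+1)^D-1$ voters within $\ell_\infty$-distance $R$, and let $q\le1/2$. At frequency $\theta\in[-\pi,\pi]^D$ the standard estimate is $1-\lambda_\theta\asymp\min(1,R^2|\theta|^2)$. Also $\frac1n\sum_\theta\lambda_\theta^2=1/d$. Summing over frequencies gives
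$$b\asymp\frac1{nq}+\frac1d\int_{u\in\mathbb R^D,\ |u|\le1}\frac{du}{q+|u|^2}.$$
So the loss tends to zero exactly when $nq^2\to\infty$ and

- $dq^{3/2}\to\infty$, if $D=1$;
- $dq/\log(1/q)\to\infty$, if $D=2$;
- $dq\to\infty$, if $D\ge3$.

### 4.3 Trust and Turnout

Consider a reversible model with a common turnout $q\in(0,1)$. Thus $W(x,y)=(1-q)c(x,y)/c(x)$, where $c(x)=\sum_yc(x,y)>0$. Let $\mu$ be the distribution proportional to $c(x)$, which is uniform on regular networks. Write $L(c,q)$ for $L(\mu)$, and let $\omega=q/(1-q)$ be the odds of voting.

**Theorem 3.** In a reversible model with common turnout $q\in(0,1)$, the following hold for every $K\ge1$.

1. The quantity
$$\min_{f:N\to\mathbb R}\ \sum_x\mu(x)\Big[f(x)^2+\frac{b(x)}q\big(1-f(x)\big)^2+\frac1{2q}\sum_yW(x,y)\big(f(x)-f(y)\big)^2\Big]$$
lies between $L(c,q)$ and $7L(c,q)$.
2. If $c'$ is symmetric and $c\le c'\le Kc$ entrywise, then $L(c',q)$ and $L(c,q)$ are within a factor of $7K^2$ of each other.
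3. If the turnout $q'$ has odds $K\omega$, then $L(c,q')\ge L(c,q)/(7K^2)$.
4. $L(c,q)\ge\dfrac1{7(1+n\omega^2)}$.

By Claim 2, knowing the trust weights up to a constant factor determines this average loss up to a constant factor. That holds even though the probability of an individual delegation path can change by a factor exponential in its length.

By Claim 3, raising the odds of voting brings at most a quadratic improvement. For the complete model, Example 4 gives $\ell=1/(1+(n-q)\omega^2)$. Hence the exponent in Claim 3 is optimal, and by Claim 4 the complete model has the smallest loss in this class up to a constant factor. The threshold $q\asymp n^{-1/2}$ corresponds to the Nazarov–Peres bound reported in [13].

### 4.4 Cycles and Power

Each weakly connected component of the realized delegation graph contains either one guru or one cycle. Define the *concentration* as
$$\kappa=\mathbb E\sum_{\text{components }C}(|C|/n)^2 .$$
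It bounds the expected sum of the gurus' squared shares of the electorate.

**Theorem 4.** Take an undirected graph without isolated vertices, with edge weights in $[1,K]$. Consider a delegation model in which every voter delegates with probability at least $\delta>0$, choosing a neighbor in proportion to the weights. Turnouts may differ between voters. If $L$ is the expected share of lost votes, then
$$\kappa\le\frac2n+\frac{200K}{\delta}\,L\log\frac eL .$$

The assumption on $\delta$ is needed. On a star whose leaves always delegate and whose center always votes, $L=0$ and $\kappa=1$.

**Corollary 1.** Consider a sequence of models as in Theorem 4, with $K$ and $\delta$ fixed, $n\to\infty$ and $L\to0$. Suppose that, given the delegation graph, gurus vote independently and each is correct with probability at least $\frac12+\varepsilon$, for a fixed $\varepsilon>0$. Then proxy majority, which weights each guru by the number of voters she represents, is correct with probability tending to 1.

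## 5 Conclusions

Under independent delegation, the risk of losing one's vote to a cycle is a capacity up to universal constants (Theorem 1). Under reversible trust it is given, within a factor of 7, by a linear system built from expected numbers of returns (Theorem 2). With a common turnout, this shows how the trust-weighted loss responds to changes in trust and participation (Theorem 3). On undirected networks with comparable weights and delegation probabilities bounded below, a small loss rules out concentrated power (Theorem 4).

The constants have not been optimized, and we do not know whether the logarithm in Theorem 4 is necessary. The results do not cover correlated choices, such as those of voters who see a cycle and then revise their delegations.

## Proofs

**Proof of Lemma 1.** Let $h(x)=\Pr(x\in Z)$ and discard the states with $h(x)=0$. Let $F(x,y)$ be the probability that the chain started at $x$ visits $y$, with $F(x,x)=1$.

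Fix $\lambda>0$ and let $A=\{x:\hat\varphi(x)\ge\lambda\}$. As in [3], let $\nu(x)$ be the probability that the chain visits $A$ and first does so at $x$. The total mass of $\nu$ is $p_\lambda=\Pr(\varphi^*\ge\lambda)$. By the strong Markov property,
$$\sum_x\nu(x)F(x,y)=h(y)\qquad(y\in A).\tag{5}$$
Put $S=\sum_x\nu(x)\mathbf 1_{x\in Z}/h(x)$. Then $\mathbb ES=p_\lambda$ and $\mathbb E[\varphi S]\ge\lambda p_\lambda$.

If $k$ states are all visited, their first visits occur in one of $k!$ orders. Therefore
$$\mathbb ES^k\le k!\sum_{x_1,\dots,x_k}\nu(x_1)\prod_{i=2}^k\frac{F(x_{i-1},x_i)\,\nu(x_i)}{h(x_i)}=k!\,p_\lambda,$$
where the equality follows by summing over $x_1,x_2,\dots$ in turn and using (5).

For $\lambda=1$, Cauchy–Schwarz gives $p_1\le\|\varphi\|_2\sqrt{2p_1}$, which is the first claim. For $\lambda=2s$, Hölder's inequality gives
$$s\,p_{2s}\le\mathbb E[(\varphi-s)_+S]\le\|(\varphi-s)_+\|_{3/2}\,(6p_{2s})^{1/3}.$$
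Thus $p_{2s}\le\sqrt6\,s^{-3/2}\,\mathbb E(\varphi-s)_+^{3/2}$, and
$$\mathbb E(\varphi^*)^2=\int_0^\infty8s\,p_{2s}\,ds\le8\sqrt6\ \mathbb E\int_0^\varphi s^{-1/2}(\varphi-s)^{3/2}\,ds=3\pi\sqrt6\ \mathbb E\varphi^2 .$$
Finally, $3\pi\sqrt6<24$. ∎

**Proof of Proposition 1.** Discard the null events, and assume that some event remains. Let $\nu$ attain the minimum $\mathcal I$ in (1), and put $\varphi(Z,Z')=S_\nu/\mathcal I$. Then $\mathbb E\varphi^2=1/\mathcal I$ is the capacity. The derivative of the quadratic form at $\nu$ in the direction of any point mass is non-negative, so
$$\mathbb E[\varphi\mid x\in Z,\ y\in Z']\ge1\qquad\text{for all }(x,y)\in\Lambda.\tag{6}$$
For possible values $z,z'$ of the two ranges, define
$$\psi(z,z')=\max_{y\in z'}\mathbb E[\varphi(z,Z')\mid y\in Z'].$$
Apply the second inequality of Lemma 1 to $Z'$ for each fixed $z$. Averaging over $z$ gives $\mathbb E\psi(Z,Z')^2\le24/\mathcal I$.

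Now fix $z'$. If $(x,y)\in\Lambda$ for some $y\in z'$, then independence and (6) give $\mathbb E[\psi(Z,z')\mid x\in Z]\ge1$. By the first inequality of Lemma 1, $Z$ contains such an $x$ with probability at most $2\,\mathbb E\psi(Z,z')^2$. Averaging over $z'$ gives the bound $48/\mathcal I$. ∎

The next lemma collects classical identities (see [15, Ch. 9] and [16]). The *loop erasure* $\mathrm{LE}(X)$ is obtained by deleting each loop of $X$ as soon as it closes. For $U\subseteq N$, let $W_U$ be the principal submatrix of $W$ on $U$. Put
$$G_U=(I-W_U)^{-1},\qquad\Delta(U)=\det(I-W_U),\qquad\Phi(A)=\frac{\Delta(N\setminus A)}{\Delta(N)},$$
with $\Delta(\emptyset)=1$. Let $Y=\bigcup_jY_j$.

**Lemma 2.** For every sequence $\gamma$ of distinct voters and every $A\subseteq N$:

1. $\Pr(\mathrm{LE}(X)=\gamma)=p(\gamma)\Phi(\gamma)$;
2. $1\le\Phi(A)\le\prod_{x\in A}(1+b(x))$;
3. $\Pr(Y\cap A=\emptyset)=1/\Phi(A)$.

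**Proof.** The entry $G_U(x,x)$ is the total weight of the closed walks at $x$ inside $U$, including the trivial one. By Cramer's rule it equals $\Delta(U\setminus\{x\})/\Delta(U)$. Telescoping gives
$$\Phi(\gamma)=\prod_tG_{N\setminus\{\gamma_0,\dots,\gamma_{t-1}\}}(\gamma_t,\gamma_t).$$
Each factor lies between 1 and $G(\gamma_t,\gamma_t)$, which proves Claim 2.

A walk with loop erasure $\gamma$ arises in exactly one way by inserting, at each $\gamma_t$, a closed walk that avoids $\gamma_0,\dots,\gamma_{t-1}$. This proves Claim 1.

For Claim 3, the walk from $j$ fails to return to $j$ within $N_j$ with probability $1/G_{N_j}(j,j)$. If $j\in A$, this is $\Pr(Y_j\cap A=\emptyset)$, because a non-empty $Y_j$ contains $j$. If $j\notin A$, summing over the closed walk traced up to time $\sigma_j$ gives
$$\Pr(Y_j\cap A=\emptyset)=G_{N_j\setminus A}(j,j)/G_{N_j}(j,j).$$
Multiply over $j$. The numerators telescope to $1/\Delta(N\setminus A)$ and the denominators to $1/\Delta(N)$. ∎

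**Proof of Theorem 1.** By (2), Lemma 2 and the independence of $X$ and $Y$,
$$1-L(\alpha)=\sum_\gamma p(\gamma)=\mathbb E\frac1{\Phi(\mathrm{LE}(X))}=\Pr(\mathrm{LE}(X)\cap Y=\emptyset).\tag{7}$$
The loop erasure is contained in $X$, and it differs from $X$ with probability $L(\alpha)$. Hence
$$L(\alpha)\le\Pr(X\cap Y\ne\emptyset)\le2L(\alpha).\tag{8}$$
The event in the middle is $\bigcup_{j,x}E_{j,x}$. Its probability is at least $\mathrm{Cap}(\alpha)$, which proves the lower bound on the loss.

For the upper bound we show that $Z'=\{(j,x):x\in Y_j\}$ is the range of a chain. Let $h_j(x)$ be the probability that a walk from $x\in N_j$ reaches $j$ within $N_j$, with $h_j(j)=1$. On the states where $h_j>0$, put
$$Q_j(x,y)=W(x,y)\,h_j(y)/h_j(x).$$
Rows with $x\ne j$ sum to 1. Row $j$ sums to the probability $r_j$ of returning to $j$ within $N_j$.

Started at $j$, the chain $Q_j$ traces a given closed walk and then stops with probability equal to the $W$-weight of that walk times $1-r_j$. This is the law of the walk of Definition 4 up to time $\sigma_j$. So $Y_j$ is distributed as the range of the chain with transitions $Q_j$ and initial distribution $Q_j(j,\cdot)$.

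Place these $n$ independent chains on the disjoint sets $\{j\}\times N_j$ and run them one after another, skipping those that never start. When chain $j$ stops, the distribution of the next state depends only on $j$. The concatenation is thus a chain, and its range is $Z'$.

Apply Proposition 1 to $X$, $Z'$ and the pairs $(x,(j,x))$. It gives $\Pr(X\cap Y\neq\emptyset)\le48\,\mathrm{Cap}(\alpha)$, and (8) completes the upper bound.

By inclusion–exclusion, the probabilities in (3) are determined by hitting probabilities of sets of at most two states, for the chains $W$ and $Q_j$. These solve rational linear systems. The minimization in (1) is then a convex quadratic program in at most $n^2$ variables, and such programs are solvable exactly in polynomial time [14]. ∎

**Proof of Theorem 2.** Let $H(x,y)=W(x,y)/(1+b(x))$. System (4) reads $\ell=b/(1+b)+H\ell$. It has a unique solution because $\sum_kH^k$ converges. Conditioning on the first step shows that
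$$1-\ell(\alpha)=\mathbb E\prod_{t=0}^\tau\frac1{1+b(X_t)}.\tag{9}$$
By Claim 2 of Lemma 2, the product is at most $1/\Phi(\mathrm{LE}(X))$. So (7) gives $L(\alpha)\le\ell(\alpha)$.

Now let the model be reversible. We claim that, for every non-empty $A\subseteq N$,
$$\min\Big(1,\sum_{x\in A}b(x)\Big)\le6\,(\Phi(A)-1).\tag{10}$$
For $x,y\in A$, let $T(x,y)$ be the probability that a walk from $x$ returns to $A$ and first does so at $y$. The principal submatrix of $G$ on $A$ is $\sum_{k\ge0}T^k=(I-T)^{-1}$. By Jacobi's formula for complementary minors, its determinant is $\Phi(A)$. Writing $t_k=\operatorname{tr}T^k\ge0$, we obtain
$$\log\Phi(A)=\sum_{k\ge1}\frac{t_k}k,\qquad\sum_{x\in A}b(x)=\sum_{k\ge1}t_k .$$

Reversing the paths counted by $T$ shows that $T=\operatorname{diag}(a)\,B$ for a symmetric matrix $B$. Thus $T$ has the same eigenvalues as the symmetric matrix $\operatorname{diag}(\sqrt a)\,B\operatorname{diag}(\sqrt a)$. They are real, so $t_k\le t_2^{k/2}$ for $k\ge2$.

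Let $s=\Phi(A)-1$. If $s\ge1/6$, then (10) is trivial. Otherwise $t_1+t_2/2\le s$ gives $t_2<1/3$, and
$$\sum_kt_k\le t_1+\frac{t_2}{1-\sqrt{t_2}}\le t_1+3t_2\le6s.$$
This proves (10).

Split the expectation in (9) according to whether $X$ repeats a voter. Then
$$\ell(\alpha)\le L(\alpha)+\sum_\gamma p(\gamma)\min\Big(1,\sum_{x\in\gamma}b(x)\Big)\le L(\alpha)+6\sum_\gamma p(\gamma)(\Phi(\gamma)-1).$$
The last sum equals $L(\alpha)$, by (2) and Claim 1 of Lemma 2. ∎

The next two proofs share some notation. Write $W(x,y)=c(x,y)/m(x)$, where $m(x)=c(x)/(1-q_x)$. Let $c_x$ be the vector $c(x,\cdot)$ and put $M=\operatorname{diag}(m)-c$. Then
$$f^{\top}Mf=\sum_xq_xm(x)f(x)^2+\tfrac12\sum_{x,y}c(x,y)(f(x)-f(y))^2 .$$
The matrix $M$ is positive definite, and $M^{-1}=G\operatorname{diag}(m)^{-1}$ has non-negative entries. Since $W$ has zero diagonal, $b(x)=(WGW)(x,x)$. With Cauchy–Schwarz this gives
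$$m(x)b(x)=c_x^{\top}M^{-1}c_x\ge\frac{(c_x^{\top}f)^2}{f^{\top}Mf}\qquad(f\ne0).\tag{11}$$

**Proof of Theorem 3.**

*Claim 1.* Let $J(f)=f^{\top}Mf+\sum_xm(x)b(x)(1-f(x))^2$ and $|c|=\sum_xc(x)$. Since $qm(x)=\omega c(x)$, the quantity in the claim is $\min J/(\omega|c|)$.

The minimizer of $J$ satisfies $(Mf)(x)=m(x)b(x)(1-f(x))$. This is (4), so the minimizer is $\ell$. Consequently
$$\min J=\ell^{\top}M\ell+(\mathbf 1-\ell)^{\top}M\ell=\mathbf 1^{\top}M\ell=\omega|c|\,\ell(\mu).$$
Theorem 2 now gives the claim.

*Claim 2.* Primes refer to the second model. As quadratic forms, $M\preceq M'\preceq KM$, and hence $M^{-1}/K\preceq M'^{-1}\preceq M^{-1}$. Also $c_x\le c_x'\le Kc_x$, and $M'^{-1}$ has non-negative entries. By (11),
$$m(x)b(x)/K\le m'(x)b'(x)\le K^2m(x)b(x).$$
Thus $J/K\le J'\le K^2J$. Since $|c|\le|c'|\le K|c|$, we get $\ell(\mu)/K^2\le\ell'(\mu')\le K^2\ell(\mu)$. Apply Theorem 2.

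*Claim 3.* Again $M\preceq M'\preceq KM$, now with $c$ unchanged. So $J'\ge J/K$, while $\omega'=K\omega$. Hence $\ell'(\mu)\ge\ell(\mu)/K^2$, and Theorem 2 applies.

*Claim 4.* Taking $f=\mathbf 1$ in (11) gives $b(x)/q\ge\mu(x)/\omega^2$. Drop the last term in Claim 1 and minimize over each $f(x)$ separately. By Jensen's inequality,
$$\ell(\mu)\ge\sum_x\frac{\mu(x)}{1+q/b(x)}\ge\sum_x\frac{\mu(x)}{1+\omega^2/\mu(x)}\ge\frac1{1+n\omega^2}.$$
Theorem 2 completes the proof. ∎

**Proof of Theorem 4.** Let $\Theta=K/\delta\ge1$, so that $m(x)\le\Theta n$ for all $x$. Let $\bar\ell$ be the uniform average of $\ell$. By Theorem 2, $L\le\bar\ell\le7L$.

*Step 1: reduction to two walks.* The concentration is the probability that the delegation paths of two independent uniform voters meet. Let $X,X'$ be independent walks from uniform voters. We may reveal the first path along $X$, up to its first repetition. We may then reveal the second along $X'$, until it repeats a voter or meets the first path. Hence $\kappa\le\Pr(X\cap X'\ne\emptyset)$.

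Mark each visit to $x$ independently with probability $b(x)/(1+b(x))$. By (9), a walk carries a mark with probability $\bar\ell$. Let $g(y)$ be the expected number of times $t$ such that $X_t=y$ and there is no mark at times $0,\dots,t$. Then
$$\kappa\le2\bar\ell+\sum_yg(y)^2,\qquad\sum_yb(y)g(y)=\bar\ell.$$
The second identity holds because $b(y)g(y)$ is the probability that the first mark is at $y$.

Write $g=g_0+g_1$, separating $t=0$ from $t\ge1$. Since $g_0(y)=1/(n(1+b(y)))\le 1/n$,
$$\kappa\le2\bar\ell+\frac2n+2\sum_yg_1(y)^2.\tag{12}$$
Let $\nu=g_0W$, a positive row vector of total mass at most 1. Then
$$(1+b)g_1=\nu+g_1W.\tag{13}$$

*Step 2: comparison with $\ell$.* Put $\psi=ng_1/m>0$. By the symmetry of $c$, equation (13) becomes
$$(1+b)\psi-W\psi=n\nu/m.\tag{14}$$
Every positive weight is at least 1, so
$$\frac{n\nu(y)}{m(y)}\le\sum_x\frac{c(x,y)}{m(x)m(y)}\le\sum_x\frac{c(x,y)^2}{m(x)m(y)}=W^2(y,y)\le b(y).$$
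The function $\ell$ solves (14) with right-hand side $b$, and the operator on the left has a non-negative inverse. Therefore $\psi\le\ell\le1$.

We split the sum in (12) according to the value of
$$\theta(y)=\sum_xW(y,x)\min\big(1,\psi(x)/\psi(y)\big)\in[0,1].$$

*Step 3: voters with $\theta\ge1/2$.* Fix $y$. Put $f=\min(\psi,\psi(y))$ and $M_b=M+\operatorname{diag}(mb)$. Wherever $\psi>f$, the function $f$ attains its maximum, so $M_bf\ge0$ there. Together with (14), this gives
$$f^{\top}Mf\le f^{\top}M_bf\le\psi^{\top}M_bf=n\sum_x\nu(x)f(x)\le n\psi(y).$$
Moreover $c_y^{\top}f=m(y)\psi(y)\theta(y)$. So (11) yields $b(y)\ge\theta(y)^2g_1(y)$, and
$$\sum_{\theta(y)\ge1/2}g_1(y)^2\le4\sum_yb(y)g_1(y)\le4\bar\ell.\tag{15}$$

*Step 4: voters with $\theta<1/2$.* The function $\eta(u)=u\log(e/u)$ is increasing and concave on $[0,1]$, with $\eta(0)=0$ and $\eta(u)\ge u$. Recall that $H(y,x)=W(y,x)/(1+b(y))$.

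Fix any $y$ and put $u=\psi(y)$. Let the random variable $R$ equal $\psi(x)/u$ with probability $H(y,x)$, and 0 with the remaining probability. Then $\mathbb ER\le1$ by (14), and $\mathbb E\min(1,R)\le\theta(y)$. Since $\eta(uR)=R\,\eta(u)-uR\log R$,
$$\eta(u)-\mathbb E\eta(uR)\ge u\,\mathbb E[1-R+R\log R]\ge\frac u2\,\mathbb E(1-R)_+^2\ge\frac u2(1-\theta(y))^2 .$$
Thus the function $(I-H)(\eta\circ\psi)$ is non-negative everywhere, and it is at least $\psi/8$ where $\theta<1/2$.

By (13), the row vector $\tilde g=(1+b)g_1$ satisfies $\tilde g(I-H)=\nu$. Hence
$$\sum_{\theta(y)<1/2}g_1(y)\psi(y)\le8\sum_y\nu(y)\,\eta(\psi(y))\le8\,\eta\Big(\sum_y\nu(y)\ell(y)\Big)\le8\,\eta(\bar\ell).$$
The second inequality uses $\psi\le\ell$ and Jensen's inequality. The third uses $\sum_y\nu(y)\ell(y)=\frac1n\sum_x(H\ell)(x)\le\bar\ell$. As $g_1\le\Theta\psi$, we conclude that
$$\sum_{\theta(y)<1/2}g_1(y)^2\le8\Theta\,\eta(\bar\ell).\tag{16}$$

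Combining (12), (15) and (16) gives
$$\kappa\le\frac2n+10\bar\ell+16\Theta\,\eta(\bar\ell)\le\frac2n+26\Theta\,\eta(\bar\ell).$$
Finally, $L\le\bar\ell\le7L$ implies $\eta(\bar\ell)\le7\eta(L)$. ∎

**Proof of Corollary 1.** By Markov's inequality, more than half of the votes are lost with probability at most $2L$. Otherwise the gurus' weights $w_i$ sum to at least $n/2$. Given such a delegation graph, the correct weight minus half the total weight has mean at least $\varepsilon n/2$ and variance at most $\sum_iw_i^2/4$. By Chebyshev's inequality, the overall probability of a wrong or tied outcome is at most $2L+\kappa/\varepsilon^2$. This tends to zero by Theorem 4. ∎
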